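# Two Objectives Suffice: Best Responses in Accuracy Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

When classifiers compete for users, the most accurate model need not maximize a provider's market share. Einav and Rosenfeld (2025) made this precise for two providers with threshold classifiers: apart from boundary cases, a best response lies where the likelihood ratio rises through $1/2$ or $2$. Their proofs use a case analysis around the rival's threshold. We replace this analysis with one identity: market share is the larger of two weighted accuracies, each shifted by a constant that depends only on the rival. The identity holds for every distribution, and both forms of the theorem follow from it in a few lines. We also correct two details of the published statements and remove the rival's threshold from the list of candidates. The same idea describes all pure equilibria for any number of providers.

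## 1 Introduction

Firms that sell predictions usually have competitors, and their users can go to whichever firm predicts well for them. A correct prediction is then worth more when the competition gets it wrong. Einav and Rosenfeld (2025), henceforth ER, call the resulting markets *accuracy markets*.

The main theorem of ER describes how a provider should set a classification threshold against one rival. It comes in two forms. If the likelihood ratio $\rho$ is strictly increasing, there are only two candidate best responses, at $\rho=1/2$ and $\rho=2$ (their Thm. 2). For general $\rho$, the candidates are the upward crossings of these two levels, the ends of the allowed interval, and the rival's threshold (their Thm. 3). Both proofs cut the interval at the rival's threshold and optimize on each side. The first then treats three cases, and the second needs four auxiliary claims and four cases. Yet the rival barely appears in the conclusions. Can it be removed from the argument at the start?

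For the learner, we show that it can. Market share has one formula to the left of the rival and another to the right, and *the formula that applies is always the larger of the two*. A best response therefore maximizes one of these formulas over the whole strategy set. Within each formula the rival contributes only an additive constant. What remains is the textbook problem of choosing a threshold for a weighted accuracy.

For the market, the same idea extends to $n$ providers, who divide $n$ fixed objectives among themselves. One round of best responses then reaches an equilibrium. ER show this for $n=2$ and observe fast convergence empirically for larger $n$.

For users, this determines who is guaranteed service. When $\rho$ is strictly increasing and the allowed interval is wide enough, every user whose posterior lies strictly between $1/(n+1)$ and $n/(n+1)$ is offered both labels at equilibrium.

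Two details of ER's statements must be corrected, since the statements are false if read literally. The ratio $\rho$ has to include the class priors, which changes nothing for balanced classes. In addition, an upward crossing may have $\rho'=0$, whereas ER require $\rho'>0$. Appendix B gives a counterexample for each point.

## 2 Related work

Competition between predictors was formalized for regression by Ben-Porat and Tennenholtz (2017; 2019). Their later paper shows that the empirical game has a potential (Rosenthal, 1973; Monderer and Shapley, 1996). Jagadeesan et al. (2023) compute equilibrium welfare for unrestricted classifiers in a constant-sum variant, and Wei et al. (2026) study platforms that choose among generative models. The closest work is ER, whose proofs are the only ones we know for the threshold theorems. The levels $1/2$ and $2$ are theirs, as are the two one-sided payoff formulas, which they write as integrals. Our contribution is to observe that the payoff is the maximum of these formulas, and to base the proof on that fact.

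More broadly, we use several classical ideas. The link between weighted accuracy and likelihood ratio thresholds goes back to Neyman and Pearson (1933) and is standard in cost-sensitive learning (Elkan, 2001). Fotakis (2010) proves that best responses converge in $n$ steps in congestion games on extension-parallel networks, and Fujishige et al. (2015) explain this through M-convexity of the potential. Our result for $n$ providers is of the same kind, and we claim no novelty for the mechanism behind it. We prove it directly from Rosenthal's potential and the usual alternating-path argument for assignments (Kuhn, 1955).

## 3 Setup

A user is a pair $(x,y)$ drawn from a distribution $p$. Each of $n$ providers chooses a classifier from a common class $H$. The user selects uniformly among the providers that predict $y$ correctly, and selects no one if all are wrong. The *market share* $\mu(h_i\mid h_{-i})$ of provider $i$ is the probability that it is selected. For $n=2$, this gives

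$$
\mu(h\mid h')=\mathbb P[h(x)=y]-\tfrac12\,\mathbb P[h(x)=h'(x)=y]. \tag{1}
$$

**The game.** Each provider's payoff is its market share. A *best response* is a classifier that maximizes this payoff while the other classifiers are held fixed. Best responses need not be unique, and our results apply to all of them.

**Dynamics.** In one *round*, the providers move once each, in some order. Each plays a best response to the current classifiers of the others.

**Equilibrium.** A *pure Nash equilibrium* (PNE) is a state in which every provider is playing a best response.

## 4 Analysis

We begin with a class of two classifiers, then turn to thresholds, and finally allow any number of providers. Thms. 1–3 carry the same numbers as their counterparts in ER. All proofs appear in Appendix A, and none uses a result of ER.

For classifiers $h_i$ and $h_j$, write $a_i=\mathbb P[h_i(x)=y]$ for accuracy and $\delta_{ij}=\mathbb P[h_i(x)=y\neq h_j(x)]$ for partial discrepancy.

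### 4.1 Warmup: markets with two classifiers

For completeness we include ER's description of $2\times2$ games. The following statement combines their Thm. 1 and Lemma 1.

**Theorem 1.** *Let $n=2$ and $H=\{h_1,h_2\}$. For every $p$:*

1. *If $|a_1-a_2|\le\frac13(\delta_{12}+\delta_{21})$, then both $(h_1,h_2)$ and $(h_2,h_1)$ are PNEs.*
2. *Otherwise the more accurate classifier is strictly dominant, and both providers play it in the unique PNE.*

### 4.2 Markets with threshold classifiers

Now let $x\in\mathbb R$, $y\in\{0,1\}$, and $h_t(x)=\mathbf 1\{x>t\}$. We identify $h_t$ with $t$. For a nonempty set $T\subseteq\mathbb R$ of allowed thresholds and a rival at $\tau\in\mathbb R$, write

$$
\mathrm{BR}_T(\tau)=\operatorname*{argmax}_{t\in T}\ \mu(t\mid\tau).
$$

**Definition 1 (Likelihood ratio).** Suppose that $x$ has density $f_y$ given the label $y$, and let $g_y=\mathbb P[y]\,f_y$. The *likelihood ratio* is $\rho=g_1/g_0\in[0,\infty]$. Whenever we use $\rho$ on an interval $[a,b]$, we assume that it is defined there, meaning that $g_0$ and $g_1$ have no common zero. We say that $p$ has a *strict monotone likelihood ratio* (MLR) on $[a,b]$ if $\rho$ is strictly increasing there.

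For balanced classes, $\rho$ equals ER's ratio $f_1/f_0$. The first form of the main theorem leaves two candidates.

**Theorem 2.** *Let $n=2$, and let $p$ have a strict MLR on $[a,b]$. Then for every $\tau\in\mathbb R$,*

$$
\mathrm{BR}_{[a,b]}(\tau)\subseteq\{c_{1/2},\,c_2\},
\qquad\text{where}\quad
c_z=\sup\big(\{a\}\cup\{x\in[a,b]:\rho(x)<z\}\big).
$$

The point $c_z$ is $\rho^{-1}(z)$ clipped to $[a,b]$. ER write the candidates as $\max\{a,\rho^{-1}(1/2)\}$ and $\min\{b,\rho^{-1}(2)\}$, clipping each on one side. The other side matters only if $\rho<1/2$ throughout or $\rho>2$ throughout. Then $c_{1/2}=c_2$ equals $b$ or $a$, respectively, which is again one of their candidates.

For the second form, call $t\in(a,b)$ an *upward crossing* of the level $z$ if $\rho(t)=z$ and, for all small $\varepsilon>0$,

$$
\rho\le z\ \text{ somewhere in }(t-\varepsilon,t)
\qquad\text{and}\qquad
\rho\ge z\ \text{ somewhere in }(t,t+\varepsilon).
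$$

Let $C_z$ be the set of these points. As in ER's proof, we take the densities to be continuous.

**Theorem 3.** *Let $n=2$, and let $g_0,g_1$ be continuous on $[a,b]$. Then for every $\tau\in\mathbb R$,*

$$
\mathrm{BR}_{[a,b]}(\tau)\subseteq\{a,b\}\cup C_{1/2}\cup C_2 .
$$

*At each upward crossing, $\rho'\ge0$ if the derivative exists. In particular, if $\rho'$ exists and is nonzero on $C_{1/2}\cup C_2$, then*

$$
\mathrm{BR}_{[a,b]}(\tau)\subseteq\{a,b\}\cup P_+^{-1}(1/2)\cup P_+^{-1}(2),
$$

*where $P_+^{-1}(z)=\{t:\rho(t)=z,\ \rho'(t)>0\}$.*

The last inclusion is ER's conclusion with the candidate $\tau$ removed. Without the condition on $\rho'$ it can fail, even if $\tau$ is added back (Appendix B).

Both theorems follow from one lemma. Denote the masses of true positives and true negatives by

$$
\mathrm{TP}(t)=\mathbb P[y=1,\ x>t],\qquad \mathrm{TN}(t)=\mathbb P[y=0,\ x\le t].
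$$

For $z>0$, define a weighted accuracy and its set of maximizers:

$$
V_z(t)=\mathrm{TP}(t)+z\,\mathrm{TN}(t),\qquad M_z=\operatorname*{argmax}_{t\in T}V_z(t).
$$

**Lemma 1.** *For every $p$ and all $t,\tau\in\mathbb R$,*

$$
\mu(t\mid\tau)=\max\Big\{V_{1/2}(t)-\tfrac12\mathrm{TP}(\tau),\ \ \tfrac12V_2(t)-\tfrac12\mathrm{TN}(\tau)\Big\}. \tag{2}
$$

*Consequently, $\mathrm{BR}_T(\tau)\subseteq M_{1/2}\cup M_2$ for every $T$ and $\tau$.*

A best-responding provider thus acts as a monopolist who counts one of the two classes twice. The rival affects only which class this is. The lemma needs no densities, so it also covers empirical distributions.

### 4.3 Markets with many providers

The results above do not depend on this subsection. We include it because Eq. (2) has an analogue for every $n$, in which the maximum is taken over assignments of providers to $n$ objectives.

**Proposition 1.** *Let $n$ providers choose thresholds from $T$, let $p$ be arbitrary, and put $z_k=k/(n+1-k)$ for $k=1,\dots,n$.*

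1. *A state is a PNE if and only if the providers can be numbered so that $t_k\in M_{z_k}$ for every $k$.*
2. *From any initial state, any round of best responses ends at a PNE.*

Under a strict MLR on $T=[a,b]$, the equilibrium is therefore unique up to relabeling, with thresholds $c_{z_1},\dots,c_{z_n}$. Since $\rho$ is the posterior odds, these are the points where $\mathbb P[y=1\mid x]$ passes $\frac1{n+1},\dots,\frac n{n+1}$, clipped to $[a,b]$. Users between the two extreme thresholds are offered both labels, so they are always served.

## 5 Discussion

The proof of Lemma 1 uses one property of thresholds: as the threshold rises, the set of true positives shrinks and the set of true negatives grows. It therefore applies to any class of classifiers with nested positive regions. Assumptions on densities enter only afterwards, to locate the maximizers of a single learner's objective.

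For classes that are not nested, such as linear classifiers in higher dimensions, the overlap between two providers is not determined by their true positive and true negative masses. Our argument does not explain the fast convergence that ER observe for such classes.

## Impact Statement

This work is theoretical. Its conclusions rest on the assumptions of the model, notably that all providers face one distribution and that users can tell which predictions are correct.

## A Proofs

**Theorem 1 (Two classifiers).**

*Proof.* A provider that stops copying $h_j$ and switches to $h_i$ gains all users on whom only $h_i$ is correct. It loses its half of the users on whom only $h_j$ is correct. Since $a_i-a_j=\delta_{ij}-\delta_{ji}$,

$$
\mu(h_i\mid h_j)-\mu(h_j\mid h_j)=\delta_{ij}-\tfrac12\delta_{ji}
=\tfrac14(\delta_{12}+\delta_{21})+\tfrac34(a_i-a_j).
$$

In case 1 this is nonnegative for both orders of $i,j$, so each classifier is a best response to the other. In case 2 it is positive when $h_i$ is the more accurate classifier and negative otherwise. The more accurate classifier is then strictly better against either choice of the rival. ∎

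**Lemma 1 (Market share as a maximum).**

*Proof.* Both thresholds are correct on a positive user if and only if $x>\max\{t,\tau\}$, and on a negative user if and only if $x\le\min\{t,\tau\}$. The probability that both are correct is therefore

$$
\mathrm{TP}(\max\{t,\tau\})+\mathrm{TN}(\min\{t,\tau\})
=\min\big\{\mathrm{TP}(\tau)+\mathrm{TN}(t),\ \ \mathrm{TP}(t)+\mathrm{TN}(\tau)\big\}. \tag{3}
$$

Indeed, the left side is one of the two sums on the right, and it is at most both because $\mathrm{TP}$ is nonincreasing and $\mathrm{TN}$ is nondecreasing. By Eq. (1), subtracting half of Eq. (3) from the accuracy $\mathrm{TP}(t)+\mathrm{TN}(t)$ gives Eq. (2).

Write Eq. (2) as $\mu(\cdot\mid\tau)=\max\{A,B\}$, and let $t\in\mathrm{BR}_T(\tau)$. If $\mu(t\mid\tau)=A(t)$, then

$$
A(s)\le\mu(s\mid\tau)\le\mu(t\mid\tau)=A(t)\qquad\text{for all }s\in T,
$$

so $t\in M_{1/2}$. Otherwise the same inequalities hold for $B$, and $t\in M_2$. ∎

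**Theorem 2 (Best responses under MLR).**

*Proof.* Take $T=[a,b]$. By the definition of $V_z$,

$$
V_z(t)=V_z(a)+\int_a^t\big(z\,g_0(x)-g_1(x)\big)\,dx, \tag{4}
$$

and the integrand has the sign of $z-\rho(x)$. Under a strict MLR it is positive on $(a,c_z)$ and negative on $(c_z,b)$. Hence $M_z=\{c_z\}$, and Lemma 1 gives the result. ∎

**Theorem 3 (Best responses without MLR).**

*Proof.* By Lemma 1, it suffices to show that every $t\in M_z\cap(a,b)$ lies in $C_z$. The integrand in Eq. (4) is continuous, so it vanishes at the interior maximizer $t$. Thus $\rho(t)=z$. If $\rho>z$ throughout some $(t-\varepsilon,t)$, or $\rho<z$ throughout some $(t,t+\varepsilon)$, then by Eq. (4) moving into that interval would increase $V_z$. Hence $t\in C_z$.

At an upward crossing, $\rho$ has nonnegative difference quotients along a sequence approaching from the right. So $\rho'\ge0$ if it exists, and $\rho'>0$ if it is also nonzero. ∎

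**Proposition 1 (Many providers).**

*Proof.* Let $\kappa$ be the number of providers that are correct on a user, and let $\Phi=\mathbb E\big[\sum_{k=1}^{\kappa}1/k\big]$ be Rosenthal's potential. Removing provider $i$ lowers $\Phi$ by exactly its market share. Its best responses are therefore the maximizers of $\Phi$ over $t_i$.

Sort the thresholds as $t_{(1)}\le\dots\le t_{(n)}$. A positive user has $\kappa\ge k$ if and only if $x>t_{(k)}$. A negative user has $\kappa\ge k$ if and only if $x\le t_{(n+1-k)}$. With

$$
U_k=\frac{\mathrm{TP}}{k}+\frac{\mathrm{TN}}{n+1-k}=\frac1k\,V_{z_k},
$$

we obtain

$$
\Phi=\sum_{k}U_k(t_{(k)})=\max_{\sigma}\sum_{j}U_{\sigma(j)}(t_j), \tag{5}
$$

where $\sigma$ ranges over permutations of $[n]$. The last equality uses the rearrangement inequality (Hardy et al., 1934): if the real sequences $(u_k)$ and $(v_k)$ are ordered the same way, then $\sum_k u_kv_k\ge\sum_k u_{\sigma(k)}v_k$ for every $\sigma$. We apply it separately to the $\mathrm{TP}$ terms and the $\mathrm{TN}$ terms.

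Put $D_k=\sup_T U_k-U_k$. On $T$, this function is nonnegative, has infimum $0$, and vanishes exactly on $M_{z_k}$. By Eq. (5), a best response minimizes

$$
D=\min_\sigma\sum_jD_{\sigma(j)}(t_j)
$$

over the mover's threshold. The states described in part 1 are those with $D=0$, so they are PNEs.

Call a set $S$ of providers *settled* if there is an injection $m:S\to[n]$ with $D_{m(j)}(t_j)=0$ for all $j\in S$.

*Claim. If $S$ is settled and $i\notin S$ is playing a best response, then $S\cup\{i\}$ is settled.*

Let $\sigma$ attain $D$. Since $t_i$ minimizes $D$ and each $D_k$ has infimum $0$,

$$
D=\min_\pi\sum_{j\ne i}D_{\pi(j)}(t_j). \tag{6}
$$

Hence $D_{\sigma(i)}(t_i)=0$, and $\sigma$ attains the minimum in Eq. (6).

Set $j_0=i$, and let $j_{\ell+1}=m^{-1}(\sigma(j_\ell))$ as long as $\sigma(j_\ell)\in m(S)$. This rule is injective and never returns $i$. The terms are therefore distinct, and the sequence stops at some $j_r$ with $\sigma(j_r)\notin m(S)$.

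Modify $\sigma$ by sending $j_\ell$ to $m(j_\ell)=\sigma(j_{\ell-1})$ for $1\le\ell\le r$, and sending $i$ to $\sigma(j_r)$. In Eq. (6), this permutation makes the terms of $j_1,\dots,j_r$ zero and changes no other term. By minimality, those terms were already zero under $\sigma$. The map that equals $\sigma$ on $\{j_0,\dots,j_r\}$ and $m$ on the rest of $S$ is injective, and it proves the claim.

The empty set is settled, and a provider's threshold stays fixed for the rest of a round after it moves. By induction, the providers that have already moved form a settled set. At the end of the round $D=0$, which proves part 2. Finally, at a PNE, having every provider stay in place is a round of best responses. So every PNE has $D=0$, which completes part 1. ∎

## B Additional theoretical results

### B.1 The ratio must include the priors

Let $x\mid y\sim\mathcal N(2y-1,1)$, let $\mathbb P[y=1]=3/4$, and take $[a,b]=[-2,2]$. Then $f_1/f_0=e^{2x}$ and $\rho=3e^{2x}$. A best response exists by continuity, and by Thm. 2 every best response $t$ satisfies $e^{2t}\in\{1/6,\,2/3\}$. The unweighted ratio would instead give $e^{2t}\in\{1/2,\,2\}$.

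### B.2 An optimal crossing can have zero derivative

Take balanced classes, $[a,b]=[-1,1]$, and $\tau=-1$. On $[-1,1]$, let

$$
f_0(x)=\frac18,\qquad f_1(x)=\frac{2+x^3}{8}.
$$

These functions have masses $1/4$ and $1/2$ on the interval, so they extend to smooth positive densities on $\mathbb R$. On the interval, $\rho(x)=2+x^3$. Every allowed $t$ satisfies $t\ge\tau$, so Eqs. (1), (3) and (4) give

$$
\mu(t\mid\tau)=\tfrac12V_2(t)-\tfrac12\mathrm{TN}(\tau)=\text{const}-\frac{t^4}{128}.
$$

The unique best response is $t=0$, which is an upward crossing of the level $2$. Since $\rho'(0)=0$, it lies outside $\{a,b,\tau\}\cup P_+^{-1}(1/2)\cup P_+^{-1}(2)$.
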